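# HOW MANY SLOW FEATURES IS A LINEAR SUBGOAL WORTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In goal-conditioned Hierarchical Reinforcement Learning (HRL), the subgoal representation determines how random subgoals move the agent. Li et al. (2021) proved, in a random-walk model with $I$ independent features of speeds $r_1\le\dots\le r_I$, that the $k$ slowest features explore better than any other $k$ features. We determine how much more a *linear* representation can achieve. We keep their model, let the optimal low-level policy break ties uniformly, and measure the gain in the leading term of their divergence from a wide Gaussian target. For every fixed $k$ and all speeds, the best gain has order $\sum_{i\le I}1/(i\,r_i^2)$, with constants depending only on $k$. One explicit scalar subgoal attains this order. Slow feature selection therefore loses a factor $\Theta_k(\log I)$ in the worst case. The value of a linear representation also grows faster than any polynomial in $k$. An ill-conditioned linear map of dimension $I^{o(1)}$, driven by uniform subgoals, attains any fixed fraction below one of the largest possible gain. At equal speeds this takes $\Omega(I)$ selected features, and no linear map achieves it in dimension $o(\log I)$.

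## 1 INTRODUCTION

A goal-conditioned hierarchy explores by drawing a subgoal in a latent space and letting a low-level policy pursue it (Dayan & Hinton, 1993; Nachum et al., 2019). Until rewards are found, the map from states to subgoals largely decides where the agent goes. Li et al. (2021) proposed LESSON, which learns this map with a slowness objective. They supported the objective with a theorem: among representations that keep $k$ of the $I$ state features, keeping the slowest ones is optimal for exploration.

A learned representation, however, can mix features. Feature selection leaves $I-k$ features unsteered, whereas a single linear combination can act on all of them. The drawback is that features steered by the same subgoal move together, and correlated motion covers the state space poorly. The theorem of Li et al. does not say which effect prevails.

In this paper, we answer this question for linear representations in the same idealized model. Ties between optimal low-level moves are broken uniformly, and performance is the gain in the leading term of the exploration measure (Section 4.1). With feature speeds $r_1\le\dots\le r_I$, slow feature selection gains at most $2\sum_{i\le k}r_i^{-2}$. We show that linear representations are governed by the harmonic sum

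$$H=\sum_{i=1}^{I}\frac{1}{i\,r_i^2}.$$

Specifically, (1) no $k$-dimensional linear representation gains more than $(Ck)^{2k}H$, under any subgoal distribution; (2) an explicit one-dimensional representation gains $\Omega(H)$ with uniform subgoals; and (3) for fixed $\varepsilon$ and large $I$, dimension $\exp(O_\varepsilon(\sqrt{\log I}\log\log I))$ with uniform subgoals gives a $1-\varepsilon$ fraction of the gain that full control of the state would give. The first two results match for every fixed $k$ and every speed profile. The growth in $k$ is shown to be superpolynomial, but is not determined exactly.

## 2 PRELIMINARIES

A state $s\in\mathbb R^I$ has $I\ge2$ features, and transitions are deterministic. During one high-level step, feature $i$ can change by any amount in $[-r_i,r_i]$, independently of the others, where $0<r_1\le\dots\le r_I$. We write the displacement as $Rx$, with $R=\operatorname{diag}(r_i)$ and $x\in Q=[-1,1]^I$. The Euclidean norm is $|\cdot|$, the identity matrix is $\mathrm{Id}$, and $C$ denotes absolute constants.

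## 3 METHOD

This section extends the exploration process of Li et al. (2021) to linear maps and then describes our two representations.

### 3.1 Framework

Fix a subgoal radius $r_g>0$. Every linear representation can be written as $\phi(s)=r_gWR^{-1}s$ with $W\in\mathbb R^{k\times I}$. At each high-level step, the subgoal is $\phi(s)+r_gg$, where $g$ is drawn independently from a fixed distribution. We speak of *uniform subgoals* when $g$ is uniform on $[-1,1]^k$, as in Li et al.

The low-level policy ends as close to the subgoal as it can and is otherwise random:

$$x\ \text{ is uniform on the polytope }\ P(g)=\operatorname*{arg\,min}_{x'\in Q}|Wx'-g|. \tag{1}$$

Here $P(g)=\{x\in Q:Wx=z\}$, where $z$ is the point of $WQ$ nearest to $g$. Uniformity refers to volume in the affine hull of $P(g)$.

If $\phi$ selects features, Eq. 1 clips each selected feature to its reachable interval and leaves the others uniform. This is exactly the process analyzed in Appendix A of Li et al. Adding zero rows to $W$ changes nothing, so a construction in dimension $k$ is available in every larger dimension.

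### 3.2 Constructing Subgoal Representations

**The harmonic representation.** Let $b=10^{-6}$. The matrix $W$ is a single row $w$, given by

$$w_i=\frac{b}{i^2}\quad(2\le i\le I),\qquad w_1=1-\sum_{i\ge2}w_i. \tag{2}$$

The slowest feature alone can meet most subgoals. With probability of order $b/j$, however, the subgoal is so extreme that about $j$ features must move at nearly full speed. At equal speeds and radius $r_g=r_1/|w|$, this $\phi$ is an orthogonal projection onto a line.

**The circuit representation.** Split $x$ into outputs $\xi_1,\dots,\xi_N$, inputs $y_0,\dots,y_m$, and gate variables $p_a,q_a$ for $1\le a\le K$. Given integer vectors $\alpha_a$, a matrix $B\in\mathbb R^{N\times K}$ and numbers $D,\eta>0$, the $m+2+K$ coordinates of $W_\eta x$ are

$$\begin{aligned}
&\eta\,y_j &&\text{(input row } j),\\
&\eta^2\textstyle\sum_a(p_a+q_a) &&\text{(control row } *),\\
&D(p_a-q_a)-\langle\alpha_a,y\rangle+\eta^3\textstyle\sum_iB_{ia}\xi_i &&\text{(gate row } a).
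\end{aligned} \tag{3}$$

For small $\eta$, solving Eq. 1 evaluates a depth-two threshold circuit on the signs of the subgoal. Appendix A.3 chooses a circuit with few gates and many almost uncorrelated outputs.

## 4 LIMITS OF EXPLORATION WITH LINEAR SUBGOAL REPRESENTATIONS

We first specify the measure of exploration, and then state the bounds and their consequences.

### 4.1 Definitions and Assumptions

Let $\Sigma$ be the covariance matrix of $x$. Li et al. describe the random walk by its Gaussian limit $q=\mathcal N(0,R\Sigma R)$. They compare it with a target $p=\mathcal N(0,\rho^2\mathrm{Id})$, where $\rho$ is large:

$$D_{\rm KL}(p\|q)=\tfrac12\Big[\rho^2\operatorname{tr}(R\Sigma R)^{-1}+\log\det(R\Sigma R)-I\log\rho^2-I\Big].$$

If one representation has a smaller trace term than another, then it has a smaller divergence for all large $\rho$.

**Definition 1 (Exploration Gain).** *The cost of a representation with a given subgoal distribution is $J=\operatorname{tr}(R\Sigma R)^{-1}$, or $\infty$ if $\Sigma$ is singular. Its gain over the unsteered walk, which has $\Sigma=\mathrm{Id}/3$, is*

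$$G=3\sum_ir_i^{-2}-J=\sum_{i=1}^I\frac{3-(\Sigma^{-1})_{ii}}{r_i^2}. \tag{4}$$

Since $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}\ge1$, no step distribution on $Q$ gains more than $G_{\max}=2\sum_{i\le I}r_i^{-2}$. Unselected features contribute zero to Eq. 4, so selecting $k\le I$ features gains at most

$$G_{\rm slow}(k)=2\sum_{i\le k}r_i^{-2}.$$

The slowest features approach this value as $r_g\to\infty$. We always compare against this best case.

All results below assume:

(a) the independent, deterministic dynamics of Section 2;

(b) a linear representation, with no restriction on the scale or conditioning of $W$;

(c) independent, identically distributed offsets $g$, and the low-level policy of Eq. 1.

### 4.2 Optimality and Implications

**Theorem 1.** *For all speeds, every $W\in\mathbb R^{k\times I}$ and every subgoal distribution,*

$$G\le(Ck)^{2k}H.$$

*If all speeds equal $1$, then also $G\le C\big(I^{1-1/(k+1)}+k\big)$.*

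*Proof sketch.* If a subgoal shifts the mean step to $\mu$, the total variance that remains given the subgoal falls by at least $|\mu|^2/3$. The possible means lie near a $k$-parameter family. At each dyadic scale of $|\mu|^2$, a subspace of dimension $k^{O(k)}$ captures most of each mean. Outside these subspaces, the shift adds no more variance than it removes, up to $O(k)$. On the first $n$ features there are $O(\log n)$ scales, and summation by parts gives $H$. Appendix A.1 contains the full proof.

**Theorem 2.** *With uniform subgoals, the one-dimensional representation of Eq. 2 satisfies $(\Sigma^{-1})_{jj}\le3-10^{-7}/j$ for every $j$. Hence $G\ge10^{-7}H$ for all speeds.*

*Proof sketch.* The variance of feature $j$ rises by order $b/j$. The induced correlations are $O(b/\max(i,j))$. They enter $(\Sigma^{-1})_{jj}$ only at second order, where they cost $O(b^2/j)$. Appendix A.2 contains the full proof.

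**Corollary 1.** *Fix $k$, and let $I\ge k$. For all speeds, the supremum of $G$ over $k$-dimensional linear representations is $\Theta_k(H)$, whether subgoals are uniform or optimized. The worst-case ratio of this supremum to $G_{\rm slow}(k)$ is $\Theta_k(\log I)$.*

Indeed, $H\le(1+\ln I)r_1^{-2}$ and $G_{\rm slow}(k)\ge2r_1^{-2}$. Conversely, $r_I\le2r_1$ implies $H/G_{\rm slow}(k)\ge(\ln I)/(8k)$.

For fixed $k$, slow features are thus within a constant factor of the best linear representation precisely when $H=O(r_1^{-2})$. This holds, for example, when $r_i=i^\alpha$ with fixed $\alpha>0$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ and all $I\ge I_0(\varepsilon)$, there is a matrix $W$ with*

$$k\le\exp\!\big(C_\varepsilon\sqrt{\log I}\,\log\log I\big)$$

*rows such that, with uniform subgoals, $G\ge(1-\varepsilon)G_{\max}$ for all speeds.*

*Proof sketch.* In Eq. 3, the optimal residual of gate row $a$ is a common positive multiple of $\operatorname{sign}\langle\alpha_a,y\rangle$. Each output then moves at full speed in the direction of a weighted vote of the gates. With $m=O(\log I)$ inputs, $m^{O_\varepsilon(\sqrt m)}$ gates approximate all translates of a Boolean function with a flat Fourier spectrum. Random translates are almost uncorrelated. Appendix A.3 contains the full proof.

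**Corollary 2.** *Let all speeds be equal, and fix $\varepsilon\in(0,1)$. As $I\to\infty$, the least dimension $k$ in which a linear representation gains $(1-\varepsilon)G_{\max}$ satisfies*

$$\Omega_\varepsilon(\log I)\le k\le I^{o(1)}.$$

*Feature selection requires $k\ge(1-\varepsilon)I$.*

The lower bound is the second part of Theorem 1. At equal speeds $G_{\max}/H\ge2I/(1+\ln I)$, so Theorem 3 also shows that the factor $(Ck)^{2k}$ cannot be replaced by any polynomial in $k$.

## 5 RELATED WORK

The closest published result is Theorem 1 of Li et al. (2021), from which we take the model and the exploration measure. It optimizes over subsets of features, so our results do not contradict it. Later methods stabilize the learned slow representation (Li et al., 2022) or make it probabilistic (Wang et al., 2024). Nachum et al. (2019) bound the loss in *value* caused by a subgoal representation. Dwiel et al. (2019) study rotations and superfluous factors of a goal space experimentally, and Jinnai et al. (2019) design options that reduce cover time. Our bounds instead concern the exploration available to all linear representations of a given dimension.

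The proof of Theorem 1 uses several known ideas. Approximating a polytope by a maximum-entropy product measure follows Barvinok & Hartigan (2010). Our variance comparison uses the cut criterion of Karlin & Novikoff (1963). Clarkson et al. (2019) showed, for Tukey regression, that the large coordinates of all low-cost vectors in a subspace lie in one small set. We prove the version we need by removing maximum-volume bases. The covering estimate is due to Haussler (1995).

Theorem 3 uses the interpolation idea behind the probabilistic rank bound of Alman & Williams (2017) for the Hadamard matrix. Bindua et al. (2026) adapted this idea to approximate sign-rank, and the gap in their bounds has the same shape as the gap in Corollary 2. Writing symmetric functions as sums of thresholds is classical (Hajnal et al., 1993). These works may choose the vectors that generate their sign patterns. Here the subgoals are uniform on a cube, so the low-level optimization itself must produce those vectors, while keeping the full covariance matrix invertible.

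## 6 DIDACTIC EXAMPLE: TWO FEATURES

The constant in Theorem 2 is very small, but the benefit of mixing features can be seen exactly in two dimensions if subgoals need not be uniform. Take $r_1=r_2=1$ and $W=(\frac12,\frac12)$. Let $g=\pm1$ with probability $1/6$ each, and $g=0$ otherwise.

An extreme subgoal forces $x=\pm(1,1)$. The zero subgoal gives $x=(u,-u)$ with $u$ uniform on $[-1,1]$. The eigenvalues of $\Sigma$ are therefore $2/3$ and $4/9$, and

$$G=6-\tfrac32-\tfrac94=\tfrac94>2=G_{\rm slow}(1).$$

## 7 CONCLUSION

In the random-walk model of hierarchical exploration, the best linear subgoal space of fixed dimension is worth a harmonic sum over all features. This identifies when slow features are nearly optimal, and shows that they lose a logarithmic factor in the worst case. Subpolynomial dimension already gives almost the largest possible gain.

These are statements about an idealized model. The constants are not optimized, the circuit representation needs very precise low-level control, and we make no claim that training finds either construction. Nonlinear representations and the exact dependence on $k$ remain open.

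## A PROOFS

### A.1 Proof of Theorem 1

Besides the Brunn–Minkowski and Hoeffding inequalities, we use three published facts.

- **(F1)** A log-concave probability density $f$ on $\mathbb R^k$ with mean $z$ satisfies $f(z)\ge e^{-k}\sup f$ (Fradelizi, 1997).
- **(F2)** A real log-concave random variable $Y$ satisfies $\Pr(Y\ge\mathbb EY)\ge1/e$ (Grünbaum's inequality; see Lovász & Vempala, 2007).
- **(F3)** For $0<\epsilon\le1$, a class of $[0,1]$-valued functions of pseudo-dimension at most $k$ has an $\epsilon$-net of size at most $e(k+1)(2e/\epsilon)^k$ in $L^1$ of any probability measure (Haussler, 1995). This applies to a fixed increasing function composed with a linear space of functions of dimension at most $k$.

The density proportional to $e^{tu}$ on $u\in[-1,1]$ has mean $L(t)=\coth t-1/t$ and variance $L'(t)$. We use the identities

$$\frac{L(t)}t=\sum_{j\ge1}\frac2{t^2+\pi^2j^2},\qquad L'(t)=1-L(t)^2-\frac{2L(t)}t .$$

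The first shows that $L(t)/t$ decreases for $t>0$. Hence $L$ is subadditive on $[0,\infty)$, and $L'(t)\le L(t)/t$. It also gives $\frac13(1+t^2/\pi^2)^{-1}\le L(t)/t\le\frac13$. Consequently,

$$L'\le\frac{1-L^2}3,\qquad L(1)^2>\frac1{12},\qquad \Big|L(t)-\frac t3\Big|\le\frac{|L(t)|}9\ \text{ for }|t|\le1. \tag{5}$$

In this subsection, $w_i\in\mathbb R^k$ denotes column $i$ of $W$. Put $\ell(\theta)=\big(L(\langle w_i,\theta\rangle)\big)_{i\le I}$ for $\theta\in\mathbb R^k$, and let $\mu=\mathbb E[x\mid g]$ be the centroid of $P(g)$.

**Lemma 1.** *For all $g$ and $i$, $\operatorname{Var}(x_i\mid g)\le(1-\mu_i^2)/3$.*

*Proof.* Given $g$, either $x_i$ is constant, and the claim is trivial, or it has a log-concave density $f$. Let $f_*\propto e^{tu}$ be the density on $[-1,1]$ with $L(t)=\mu_i$.

Unless $f=f_*$ almost everywhere, the set $\{f>f_*\}$ is an interval, with endpoints $u_1,u_2$. Then $(f-f_*)(u)\,(u-u_1)(u-u_2)\le0$ for all $u$. The two densities have equal mass and mean, so integration gives $\operatorname{Var}(x_i\mid g)\le L'(t)$. Now apply Eq. 5. ∎

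**Lemma 2.** *For every $g$ there is a $\theta$ with $|\mu-\ell(\theta)|^2\le22k$.*

*Proof.* Write $P(g)=\{x\in Q:Wx=z\}$. First suppose that $z$ lies in the relative interior of $WQ$. If $W=0$, then $\mu=\ell(0)$. Otherwise we may delete dependent rows and assume that $W$ has rank $k$.

The function $\theta\mapsto\int_Qe^{\langle\theta,Wx-z\rangle}dx$ is coercive. At its minimizer $\theta$, the product measure $\nu\propto e^{\langle\theta,Wx\rangle}$ on $Q$ has mean $\ell=\ell(\theta)$, and $W\ell=z$. Put $t=|\mu-\ell|$. We may assume $t>0$, which forces $k<I$. Let $a=(\mu-\ell)/t$ and define

$$\Phi(z',s)=\kappa\,e^{\langle\theta,z'\rangle}\operatorname{vol}_{I-k}\{x\in Q:Wx=z',\ \langle a,x-\ell\rangle\ge s\}.$$

The constant $\kappa$ is chosen so that $f=\Phi(\cdot,-\infty)$ is the density of $Wx$ under $\nu$. By Brunn–Minkowski, $f$ and $\Phi$ are log-concave.

On $P(g)$, the mean of $\langle a,x-\ell\rangle$ is $t$. Thus (F2) and (F1) give $\Phi(z,t)\ge f(z)/e\ge e^{-k-1}\sup f$. For every $z'$, it follows that

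$$\Phi\Big(\frac{z+z'}2,\frac t2\Big)\ge\sqrt{\Phi(z,t)\,\Phi(z',0)}\ge e^{-(k+1)/2}\,\Phi(z',0).$$

Integrating over $z'$ and using (F2) again,

$$2^k\,\nu\big(\langle a,x-\ell\rangle\ge t/2\big)\ge e^{-(k+3)/2}.$$

Hoeffding's inequality bounds this probability by $e^{-t^2/8}$. Therefore $t^2\le8k\ln2+4k+12<22k$.

In general, $z$ lies in the relative interior of a face of $WQ$, exposed by some vector $u$. On $P(g)$, every coordinate with $\langle w_i,u\rangle\ne0$ equals $\operatorname{sign}\langle w_i,u\rangle$. The remaining coordinates form a section of the kind just treated, which yields a vector $\theta$. Replacing $\theta$ by $\theta+\lambda u$ does not change $\ell$ on those coordinates. As $\lambda\to\infty$, the other coordinates of $\ell$ converge to the required signs. Since the bound above is strict, a finite $\lambda$ suffices. ∎

Fix $n\le I$, and let a bar denote restriction to the first $n$ coordinates. Apply (F3) to the functions $i\mapsto(1+\ell_i(\theta))/2$ under the uniform measure on an index set $T$. This gives:

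$$\{\ell(\theta)|_T\}\text{ has a Euclidean net of squared radius }4\epsilon|T|\text{ and size at most }e(k+1)(2e/\epsilon)^k. \tag{6}$$

**Lemma 3.** *There is a subspace $V\subseteq\mathbb R^n$ of dimension at most $(Ck)^{2k}(1+\lfloor\log_2n\rfloor)$ such that $\operatorname{dist}(\bar\ell(\theta),V)\le\frac12|\bar\ell(\theta)|+1$ for all $\theta$.*

*Proof.* Vectors with $|\bar\ell|<1$ need no approximation. Fix a power of two $s\in[1,n]$, and consider all $\theta$ with $s\le|\bar\ell(\theta)|^2<2s$.

Remove $24ks$ successive layers from $w_1,\dots,w_n$, stopping early if no nonzero vector remains. Each layer is a maximum-volume basis, chosen among the remaining vectors, of their span. Let $T$ be the set of removed indices, so $|T|\le24k^2s$. By Cramer's rule, each $w_i$ with $i\le n$ and $i\notin T$ is a combination of any one layer with coefficients in $[-1,1]$.

Suppose that $|\langle w_i,\theta\rangle|>1$ for such an $i$. Then every layer has $\sum_j|\langle w_j,\theta\rangle|>1$. By subadditivity of $L$ and Cauchy–Schwarz, every layer contributes more than $1/(12k)$ to $|\bar\ell|^2$. The total exceeds $2s$, a contradiction.

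Outside $T$, Eq. 5 therefore puts $\bar\ell(\theta)$ within $|\bar\ell|/9$ of $(\langle w_i,\theta\rangle/3)_{i\notin T}$. These vectors form a space of dimension at most $k$. On $T$, Eq. 6 with $\epsilon=1/(864k^2)$ gives a net of squared radius at most $s/9$.

Let $V_s$ be spanned by this space and this net, both extended by zeros. Then $\dim V_s\le(Ck)^{2k}$, and

$$\operatorname{dist}(\bar\ell,V_s)^2\le s/9+|\bar\ell|^2/81\le|\bar\ell|^2/4.$$

Take $V=\sum_sV_s$. ∎

**Lemma 4.** *Suppose that $\Sigma$ is invertible, and that a subspace $V\subseteq\mathbb R^n$ satisfies $\operatorname{dist}(\bar\mu,V)^2\le|\bar\mu|^2/3+M$ for all $g$. Then*

$$\sum_{i\le n}\big(3-(\Sigma^{-1})_{ii}\big)\le6\dim V+9M.$$

*Proof.* Let $\Pi$ project $\mathbb R^I$ orthogonally onto the orthogonal complement of $V$ within $\mathbb R^n$. By Lemma 1,

$$\operatorname{tr}(\Pi\Sigma)\le\mathbb E|\Pi x|^2\le\mathbb E\Big[\frac{n-|\bar\mu|^2}3+|\Pi\mu|^2\Big]\le\frac n3+M.$$

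Since $1/\lambda\ge6-9\lambda$ for $\lambda>0$, we have $\Sigma^{-1}\succeq6\,\mathrm{Id}-9\Sigma$. Hence

$$\sum_{i\le n}(\Sigma^{-1})_{ii}\ge\operatorname{tr}(\Pi\Sigma^{-1})\ge6(n-\dim V)-3n-9M.\qquad∎$$

*Proof of Theorem 1.* We may assume that $\Sigma$ is invertible. Lemmas 2 and 3 give $\operatorname{dist}(\bar\mu,V)\le\frac12|\bar\mu|+2\sqrt{22k}$. Since $(u+v)^2\le\frac43u^2+4v^2$, Lemma 4 applies with $M=352k$. Also $1+\lfloor\log_2n\rfloor\le2\sum_{i\le n}1/i$. After enlarging $C$,

$$\sum_{i\le n}\big(3-(\Sigma^{-1})_{ii}\big)\le(Ck)^{2k}\sum_{i\le n}\frac1i\qquad\text{for every }n\le I.$$

Multiply by $r_n^{-2}-r_{n+1}^{-2}\ge0$, with $r_{I+1}^{-2}=0$, and sum over $n$. This gives $G\le(Ck)^{2k}H$.

For unit speeds, put $\epsilon=4eI^{-1/(k+1)}$. If $\epsilon>1$, the second claim follows from $G\le2I$. Otherwise, let $V$ be spanned by the net of Eq. 6 on all $I$ coordinates. Then $\dim V\le eI^{k/(k+1)}$, and Lemma 2 gives $\operatorname{dist}(\mu,V)^2\le8\epsilon I+44k$. Apply Lemma 4 with $n=I$. ∎

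### A.2 Proof of Theorem 2

Put $\Delta=\Sigma-\mathrm{Id}/3$. We will show that, for all $i$ and $j$,

$$|\Delta_{ij}|\le\frac{12b}{\max(i,j)},\qquad\Delta_{jj}\ge\frac b{72j}. \tag{7}$$

The weights sum to $1$, so every subgoal is reached and $\langle w,x\rangle=g$. The law of $(g,x)$ is symmetric. Hence $x$ has mean zero, and second moments may be computed conditionally on $g>0$. Define

$$v_i=i^{-2},\qquad y_i=\frac{1-x_i}2,\qquad S=\sum_{i\ge2}v_iy_i,\qquad t=\frac{1-g}{2b}.$$

The variable $t$ has density $2b$ on $[0,1/(2b)]$, and the constraint becomes $w_1y_1=b(t-S)$. Because $bt\le1/2\le w_1$, the condition $y_1\in[0,1]$ is equivalent to $S\le t$.

Given $t$, the vector $(y_2,\dots,y_I)$ is therefore uniform on $\{y\in[0,1]^{I-1}:S\le t\}$. Let $F(t)$ be the volume of this set, and write $\Pr_t$ and $\mathbb E_t$ for its uniform law. For $t\ge1$, the set is the whole cube.

**Step 1: upper bounds for $i,j\ge2$.** Let $0<t\le1$ and $n=\lceil2/t\rceil\le3/t$. Condition on the coordinates beyond $n$. They contribute at most $1/n\le t/2$ to $S$, which leaves a budget $u\ge t/2$ for at most $n$ coordinates.

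For $v<u$, scaling by $1-v/u$ maps the feasible set with budget $u$ into the feasible set with budget $u-v$. The conditional probability of $S>t-v$ is thus at most $1-(1-v/u)^n\le nv/u$. The last bound is trivial for $v\ge u$. Hence $\Pr_t(S>t-v)\le6v/t^2$, and

$$\int_0^1\Pr\nolimits_t(S>t-v_j)\,dt\le\int_0^\infty\min\Big(1,\frac6{j^2t^2}\Big)dt\le\frac5j.$$

Given the other coordinates with index at least $2$, $x_j$ is uniform on $[-1,1]$ unless their contribution to $S$ exceeds $t-v_j$. So $\Pr_t(S>t-v_j)$ bounds each of $|\mathbb E_tx_j|$, $|\mathbb E_tx_j^2-\frac13|$ and $|\mathbb E_tx_ix_j|$ for $2\le i\ne j$. These three quantities vanish for $t\ge1$. Integrating over $t$ gives

$$|\Delta_{ij}|\le\frac{10b}{\max(i,j)},\qquad|\mathbb E[gx_j]|\le\frac{10b}j\qquad(i,j\ge2). \tag{8}$$

**Step 2: the diagonal for $j\ge2$.** Let $\psi(t)=\mathbb E_tx_j^2-\frac13$ and $\tau=1/(24j)$. Then

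$$\frac{\Delta_{jj}}{2b}=\int_0^1\min\Big(1,\frac{F(t)}{F(\tau)}\Big)\psi(t)\,dt+\int_0^\tau\Big(1-\frac{F(t)}{F(\tau)}\Big)\psi(t)\,dt. \tag{9}$$

By Fubini's theorem, the first integral equals $\int_{[0,1]^{I-1}}(x_j^2-\frac13)h(S)\,dy$, where

$$h(s)=\int_s^1\min\Big(\frac1{F(t)},\frac1{F(\tau)}\Big)dt.$$

Since $F$ is nondecreasing, $h$ is convex. Every convex function $\zeta$ satisfies $\int_{-1}^1(u^2-\frac13)\zeta(u)\,du\ge0$. To see this, subtract the affine interpolant of $\zeta$ at $\pm1/\sqrt3$: the integral is unchanged and the integrand becomes nonnegative. Integrating first in $x_j$ therefore shows that the first integral in Eq. 9 is nonnegative.

For the second integral, let $2\le i<j$. On the event $v_iy_i\le v_j$, the variables $v_iy_i$ and $v_jy_j$ are exchangeable. Off this event, the former is larger. Thus $\mathbb E_t[v_iy_i]\ge\mathbb E_t[v_jy_j]$, and so $(j-1)v_j\mathbb E_ty_j\le t$. For $t\le\tau$ this gives $\mathbb E_ty_j\le2jt\le1/12$. Since $x_j^2\ge1-4y_j$, we obtain $\psi(t)\ge1/3$.

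For $t\le v_2$, integrating out $y_2$ expresses $F(t)$ as an average of functions $(t-s)_+/v_2$ with $s\ge0$. So $F$ is convex on $[0,\tau]$ with $F(0)=0$, and $F(t)/F(\tau)\le t/\tau$. The second integral in Eq. 9 is therefore at least $\tau/6$. This proves $\Delta_{jj}\ge b/(72j)$.

**Step 3: the first feature.** We have $w_1x_1=g-bZ$, where $Z=\sum_{i\ge2}v_ix_i$ and $1-b\le w_1\le1-b/4$.

For $j\ge2$, Eq. 8 gives $|\mathbb E[Zx_j]|\le v_j/3+10b/j\le1/j$. Hence $|\Delta_{1j}|\le11b/(w_1j)\le12b/j$.

Next, $|x_1-g|\le2b$ and $\mathbb Eg^2=1/3$, so $|\Delta_{11}|\le4b$. Finally, Eq. 8 gives $|\mathbb E[gZ]|\le5b$, whence

$$\Sigma_{11}\ge w_1^{-2}\big(\tfrac13-10b^2\big)\ge\big(1+\tfrac b2\big)\big(\tfrac13-10b^2\big)\ge\tfrac13+\tfrac b{72}.$$

This completes the proof of Eq. 7.

**Step 4: inversion.** Since $\sum_ii^{-1/2}/\max(i,j)\le4j^{-1/2}$, the Schur test gives $\|\Delta\|\le48b\le1/6$. For $\lambda\ge-1/6$ we have $(\frac13+\lambda)^{-1}\le3-9\lambda+54\lambda^2$. Moreover,

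$$(\Delta^2)_{jj}\le144b^2\sum_i\max(i,j)^{-2}\le288b^2/j.$$

It follows that

$$(\Sigma^{-1})_{jj}\le3-\frac b{8j}+\frac{15552\,b^2}j\le3-\frac b{10j}.\qquad∎$$

### A.3 Proof of Theorem 3

Write $h_a(y)=\operatorname{sign}\langle\alpha_a,y\rangle$.

**Lemma 5.** *In Eq. 3, suppose that $\|\alpha_a\|_1+2\le2D$ for all $a$. Suppose also that no $\langle\alpha_a,y\rangle$ and no $\sum_aB_{ia}h_a(y)$ vanishes on $\{\pm1\}^{m+1}$. Fix $g$ with all coordinates in $(-1,1)\setminus\{0\}$, and put $\sigma=\operatorname{sign}g_*$. For all sufficiently small $\eta$, every minimizer in Eq. 1 satisfies*

$$y_j=\operatorname{sign}g_j,\qquad\xi_i=\operatorname{sign}\sum_aB_{ia}h_a(y).$$

*Moreover, with $t_a=(\langle\alpha_a,y\rangle+g_a)/D$, as $\eta\to0$,*

$$(p_a,q_a)\to\begin{cases}(\sigma,\ \sigma-t_a)&\text{if }h_a(y)=\sigma,\\(\sigma+t_a,\ \sigma)&\text{otherwise.}\end{cases} \tag{10}$$

*Proof.* Let $u=g-W_\eta x$ be the residual at a minimizer. Call the entries of $W_\eta^\top u$ the *forces* on the variables. By optimality, a variable with nonzero force equals the sign of that force.

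The input and control residuals satisfy $u_j=g_j+O(\eta)$ and $u_*=g_*+O(\eta^2)$. Compare with the feasible point $y=0$, $\xi=0$, $p_a=-q_a=g_a/(2D)$, whose gate residuals vanish. This gives $\sum_au_a^2=O(\eta)$, so

$$D(p_a-q_a)=\langle\alpha_a,y\rangle+g_a+o(1). \tag{11}$$

In particular, $|p_a-q_a|<2$ for small $\eta$.

The forces on $p_a$ and $q_a$ are $\eta^2u_*+Du_a$ and $\eta^2u_*-Du_a$. They cannot have strictly opposite signs, so $D|u_a|\le\eta^2|u_*|$. The force on $y_j$ is therefore $\eta g_j+O(\eta^2)$, and $y_j=\operatorname{sign}g_j$.

Now $\langle\alpha_a,y\rangle$ is a nonzero integer and $|g_a|<1$. By Eq. 11, $p_a-q_a$ is nonzero and has sign $h_a(y)$. If $D|u_a|<\eta^2|u_*|$, both forces would have sign $\sigma$, giving $p_a=q_a$. Two cases remain:

- If $Du_a=\eta^2u_*$, then $p_a=\sigma$, and so $h_a(y)=\sigma$.
- If $Du_a=-\eta^2u_*$, then $q_a=\sigma$, and so $h_a(y)=-\sigma$.

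Together with Eq. 11, this proves Eq. 10. In both cases $u_a=\eta^2|u_*|h_a(y)/D$. The force on $\xi_i$ is thus a positive multiple of $\sum_aB_{ia}h_a(y)$. ∎

Put $\delta=\varepsilon/5$. Let $m$ be the least even integer with $2^m\ge I^3$, and let

$$d=\Big\lceil\sqrt{2m\ln(128/\delta^2)}\Big\rceil.$$

For $z\in\{\pm1\}^m$, write $\chi_S(z)=\prod_{j\in S}z_j$. Fourier coefficients and norms refer to the uniform measure.

**Lemma 6.** *For large $I$, there are functions $f_1,\dots,f_I:\{\pm1\}^m\to\{\pm1\}$ with the following properties. Each is the sign of a polynomial of degree at most $d$ that does not vanish on the cube. The Gram matrix of their Fourier components of degree greater than $d$ is at least $(1-\delta)\mathrm{Id}$.*

*Proof.* Let $n(z)$ count the negative coordinates of $z$, and set

$$f_0(z)=\sqrt2\,\operatorname{Re}\big(e^{-\mathrm i\pi/4}\,\mathrm i^{\,n(z)}\big)\in\{\pm1\}.$$

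We have $\mathrm i^{\,n(z)}=2^{-m/2}\prod_j(e^{\mathrm i\pi/4}+e^{-\mathrm i\pi/4}z_j)$. Since $m$ is even, every Fourier coefficient of this product is $2^{-m/2}$ times a power of $\mathrm i$. Thus $|\hat f_0(S)|=2^{-m/2}$ for all $S$.

At most $d+1$ integers satisfy $|n-m/2|\le d/2$. Interpolate $f_0$ at these values by a polynomial of degree at most $d$ in $n(z)$. Add a small constant so that the polynomial vanishes nowhere on the cube, and let $f$ be its sign. By Hoeffding's inequality,

$$\|f-f_0\|_2^2\le8e^{-d^2/(2m)}\le\delta^2/16.$$

Define $c_S=\min(|\hat f(S)|,2^{-m/2})$ for $|S|>d$, and $c_S=0$ otherwise. There are at most $(m+1)^d=2^{o(m)}$ sets of size at most $d$. The triangle inequality therefore gives $(\sum_Sc_S^2)^{1/2}\ge1-\delta/4-o(1)$.

Choose $\omega_1,\dots,\omega_I$ independently and uniformly from $\{\pm1\}^m$. Put $f_i(z)=f(\omega_iz)$, with coordinatewise multiplication. The Gram matrix in the statement dominates, in the positive semidefinite order, the matrix

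$$\Gamma_{ij}=\sum_Sc_S^2\,\chi_S(\omega_i)\chi_S(\omega_j).$$

Its diagonal entries are at least $1-\delta/2-o(1)$. For $i\ne j$, we have $\mathbb E\,\Gamma_{ij}^2=\sum_Sc_S^4\le2^{-m}\le I^{-3}$. For some choice of the $\omega_i$, the off-diagonal part thus has Frobenius norm at most $I^{-1/2}$. Then $\Gamma\succeq(1-\delta)\mathrm{Id}$ for large $I$. ∎

**Choice of the circuit.** Use one gate for each pair $a=(S,\beta)$, where $S\subseteq\{1,\dots,m\}$ has size at most $d$ and $\beta$ is odd with $|\beta|\le2d+1$. Set

$$\langle\alpha_a,y\rangle=2\sum_{j\in S}y_j+\beta y_0,\qquad D=2d+2.$$

These forms take odd values on the cube, and $\|\alpha_a\|_1\le4d+1$. The number of gates is $K\le(2d+2)(m+1)^d$, so $k=m+2+K$ obeys the bound in Theorem 3. Assign the slowest $N=I-(m+1)-2K$ features to the outputs.

Put $z_j=y_0y_j$. Then $h_a(y)=y_0\operatorname{sign}(2\sum_{j\in S}z_j+\beta)$. Half the difference of two gates with consecutive biases is $y_0$ times the indicator of one value of $\sum_{j\in S}z_j$. Hence the span of the gates contains $y_0\chi_S(z)$ whenever $|S|\le d$.

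We may therefore choose $B$ so that $\sum_aB_{ia}h_a(y)$ equals $y_0$ times the polynomial defining $f_i$. Lemma 5 applies. As $\eta\to0$, the step converges almost surely to a vector in which $y$ is uniform on $\{\pm1\}^{m+1}$, $\xi_i=y_0f_i(z)$, and $(p,q)$ is given by Eq. 10. All means vanish by symmetry. By bounded convergence, the covariance $\Sigma_\eta$ converges to the covariance $\Sigma_0$ of this limit.

**The limiting covariance.** Consider three mutually orthogonal spaces of square-integrable functions of $g$:

- $E_1$ is spanned by the functions $y_0\chi_S(z)$ with $|S|>d$.
- $E_2$ consists of the functions with conditional mean zero given $(\sigma,y)$.
- $E_3$ has the orthonormal basis $y_0,\dots,y_m$.

Only the outputs have components in $E_1$, because the conditional mean of a gate variable depends only on $\sigma$, $y_0$ and at most $d$ of the $z_j$. By Lemma 6, these components have Gram matrix at least $(1-\delta)\mathrm{Id}$.

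Only the gate variables have components in $E_2$. In Eq. 10, exactly one of $p_a,q_a$ carries the noise $\pm g_a/D$, each with probability $1/2$. The $g_a$ are independent with variance $1/3$. These components therefore have Gram matrix $\mathrm{Id}/(6D^2)$.

Let the columns of $A_1$ and $A_2$ hold the $E_3$-coefficients of the outputs and the gate variables, respectively. Bessel's inequality gives $\|A_1\|_F^2\le\delta N$ and $\|A_2\|_F^2\le2K$.

For $v=(v_1,v_2,v_3)$, indexed by outputs, gate variables and inputs, we conclude that

$$v^\top\Sigma_0v\ge(1-\delta)|v_1|^2+\frac{|v_2|^2}{6D^2}+|v_3+A_1v_1+A_2v_2|^2.$$

Thus $\Sigma_0$ is invertible, and

$$\Sigma_0^{-1}\preceq U\begin{pmatrix}\frac1{1-\delta}\mathrm{Id}&0&0\\0&6D^2\,\mathrm{Id}&0\\0&0&\mathrm{Id}\end{pmatrix}U^\top,\qquad U=\begin{pmatrix}\mathrm{Id}&0&0\\0&\mathrm{Id}&0\\-A_1&-A_2&\mathrm{Id}\end{pmatrix}.$$

Reading off the diagonal,

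$$(\Sigma_0^{-1})_{ii}\le\frac1{1-\delta}\quad(i\le N),\qquad\sum_{i>N}(\Sigma_0^{-1})_{ii}\le\frac{\delta N}{1-\delta}+24D^2K+m+1. \tag{12}$$

**The gain.** For $i>N$, we have $r_i^{-2}\le N^{-1}\sum_{j\le N}r_j^{-2}$. Hence, for all speeds,

$$\frac{J}{\sum_ir_i^{-2}}\le\max_{i\le N}(\Sigma_\eta^{-1})_{ii}+\frac1N\sum_{i>N}(\Sigma_\eta^{-1})_{ii}.$$

The right side does not depend on the speeds. By Eq. 12 and $D^2K=I^{o(1)}$, its limit as $\eta\to0$ is at most

$$\frac{1+\delta}{1-\delta}+o(1)\le1+\frac\varepsilon2+o(1),$$

where $o(1)$ refers to $I\to\infty$. For large $I$, we can therefore fix $\eta>0$ such that $J\le(1+\varepsilon)\sum_ir_i^{-2}$ for all speeds. By Eq. 4,

$$G\ge(2-\varepsilon)\sum_ir_i^{-2}\ge(1-\varepsilon)G_{\max}.\qquad∎$$
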